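# Axiomatizing Propositional Dependence Logics: A Proof by One Cycle of Implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sano and Virtema gave Hilbert-style calculi and labeled tableau calculi for propositional, modal, and extended modal dependence logic. We give a simpler proof of their theorem that these calculi are sound and complete and that the tableau calculi terminate. The key step shows directly that a formula with a closed tableau has a classically valid resolution. The four soundness and completeness claims then follow from one cycle of implications, with no use of normal forms, the disjunction property, or coherence. As in the original, the Hilbert-style calculi extend given sound and complete classical calculi. The closure of a branch by complementary literals is read with singleton labels, since with arbitrary labels it is unsound.

## 1 Introduction

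Whether one truth value determines another cannot be seen at a single state. Dependence logics therefore evaluate formulas on sets of states, called *teams*. Väänänen [11] obtained *modal dependence logic* (MDL) by adding atoms $\mathrm{dep}(p_1,\dots,p_n,q)$ to modal logic. Its modality-free fragment is *propositional dependence logic* (PD). In the *extended modal dependence logic* (EMDL) of Ebbing et al. [5], the arguments of an atom may be modal formulas.

Sano and Virtema [8] axiomatized these logics, and their relatives with intuitionistic disjunction, in two ways. Their proof for the Hilbert-style calculi uses a translation of dependence atoms, together with a normal form theorem and the disjunction property from [12]. Their separate proof for the tableau calculi uses downwards closure and the coherence theorem of Hella et al. [6]. Later work on related calculi has similar foundations. Yang [13] argues through normal forms. The labeled calculi of Litak and Sano [7] and of Ciardelli and Conti [4] rely on coherence. Barbero et al. [2] derive the completeness of labeled calculi from that of Hilbert systems.

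In this paper we treat both kinds of calculi at once, by proving

$$\text{valid}\ \Rightarrow\ \text{closed tableau}\ \Rightarrow\ \text{classically valid resolution}\ \Rightarrow\ \text{Hilbert derivation}\ \Rightarrow\ \text{valid}.$$

The new step is the second one (Lemma 5). It takes the place of the usual soundness proof for tableaus. It uses only ordinary Kripke semantics, and its conclusion is exactly what Hilbert completeness requires. None of the five auxiliary results used in [8] is then needed, either as a citation or as a lemma. Termination is proved by counting modal depth, in place of the lexicographic measure of [8]. The saving concerns the theorem as a whole and its tableau half. For Hilbert completeness taken alone, the normal form argument is already short.

Several ingredients are borrowed. Resolutions come from inquisitive logic [3] and correspond to the selection functions of [8, 12]. The replacement of dependence atoms by Boolean functions goes back to [9, 11]. Choosing one falsifying world per resolution is the counting idea behind the coherence bound of [6]. Lemma 4 is Hintikka's standard argument (see [10]), with the model used in [8]. Closest in spirit to Lemma 5 is a theorem of Anttila, Iemhoff, and Yang [1], who rearrange derivations in an unlabeled propositional calculus so that all classical steps come first.

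Section 2 fixes the logics. Section 3 proves the last two implications of the cycle. Section 4 proves termination and the first two implications, and ends with the main theorem.

## 2 Preliminaries

### 2.1 Modal logics with team semantics

Formulas are generated by

$$\varphi ::= p\mid\neg p\mid(\varphi\wedge\varphi)\mid(\varphi\vee\varphi)\mid\Diamond\varphi\mid\Box\varphi\mid(\varphi\mathbin{⩔}\varphi)\mid\mathrm{dep}(\chi_1,\dots,\chi_n,\chi).$$

Here $n\ge0$, and $\chi_1,\dots,\chi_n,\chi$ are *classical*, that is, they contain neither the intuitionistic disjunction ⩔ nor dependence atoms. Throughout, $\delta$ stands for $\mathrm{dep}(\chi_1,\dots,\chi_n,\chi)$, and $\mathcal L$ is any of the following seven logics.

- ML consists of the classical formulas.
- ML(⩔) consists of the formulas without dependence atoms.
- EMDL consists of the formulas without ⩔.
- MDL is the part of EMDL in which all arguments of dependence atoms are proposition symbols.
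- PL, PL(⩔), and PD are the modality-free parts of ML, ML(⩔), and MDL.

For classical $\chi$, put $\chi^\top=\chi$ and let $\chi^\bot$ be the negation normal form of $\neg\chi$. The length $|\varphi|$ ignores negations and brackets, so $|\chi^\bot|=|\chi|$. The modal depth $\mathrm{md}(\varphi)$ also counts modalities inside dependence atoms. Each occurrence of ⩔ contributes $1$ to the *rank* of a formula, and each occurrence of an atom with $n+1$ arguments contributes $2^n$. We write $t(\varphi)=2^{\mathrm{Rank}(\varphi)}$.

A *point* is a Kripke model $K=(W,R,V)$ together with a world $w$. Its *successors* are the points $(K,v)$ with $wRv$. A classical formula is true or false at a point in the usual sense, and it is *classically valid* if it is true at all points. Two points *clash on* $\delta$ if they agree on each of $\chi_1,\dots,\chi_n$ and disagree on $\chi$.

For a team $T\subseteq W$ of a fixed model $K$, let $R[T]$ be the set of successors of members of $T$. Satisfaction is defined as follows.

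- For a literal $\ell$, $T\models\ell$ iff $\ell$ is true at every world of $T$.
- $T\models\psi_1\wedge\psi_2$ iff $T\models\psi_1$ and $T\models\psi_2$.
- $T\models\psi_1\mathbin{⩔}\psi_2$ iff $T\models\psi_1$ or $T\models\psi_2$.
- $T\models\psi_1\vee\psi_2$ iff $T=T_1\cup T_2$ for some $T_1\models\psi_1$ and $T_2\models\psi_2$.
- $T\models\Diamond\psi$ iff $S\models\psi$ for some $S\subseteq R[T]$ that contains a successor of each world of $T$.
- $T\models\Box\psi$ iff $R[T]\models\psi$.
- $T\models\delta$ iff no two worlds of $T$ clash on $\delta$.

**Proposition 1 (Flatness [9]).** *A team satisfies a classical formula iff the formula is true at each of its worlds.*

*Proof.* Use induction on the formula. Only the right-to-left directions for $\vee$ and $\Diamond$ need witnesses. For $\chi_1\vee\chi_2$, let $T_k$ consist of the worlds of $T$ where $\chi_k$ is true. For $\Diamond\chi$, let $S$ consist of the worlds of $R[T]$ where $\chi$ is true. ∎

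In particular, our clause for $\delta$ agrees with the one in [8], which is phrased with singleton teams.

### 2.2 Validity and propositional teams

A formula is *valid* if every team of every Kripke model satisfies it.

A modality-free formula $\varphi$ is usually evaluated, by the same clauses, on sets of assignments $X\subseteq\{0,1\}^D$, where the finite set $D$ contains its proposition symbols. This gives the same valid formulas. To see this, let $s$ send each world to its assignment. By induction, $T\models\varphi$ iff $s[T]\models\varphi$. In the case of $\vee$, one takes images of the two parts of $T$, or preimages within $T$ of the two parts of $s[T]$. Moreover, every $X$ has the form $s[T]$ in the model whose worlds are the assignments. So the propositional logics need no separate treatment.

## 3 Extending the classical axiomatizations

### 3.1 Resolutions

For $g:\{\top,\bot\}^n\to\{\top,\bot\}$, put

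$$\delta_g=\bigvee_{\vec a\in\{\top,\bot\}^n}\big(\chi_1^{a_1}\wedge\dots\wedge\chi_n^{a_n}\wedge\chi^{g(\vec a)}\big).$$

**Definition 1.** The set $\mathrm{Res}(\varphi)$ of *resolutions* of $\varphi$ is given by

$$\begin{aligned}
\mathrm{Res}(\ell)&=\{\ell\} &&\text{for literals }\ell,\\
\mathrm{Res}(\delta)&=\{\delta_g\mid g:\{\top,\bot\}^n\to\{\top,\bot\}\},\\
\mathrm{Res}(\psi_1\mathbin{⩔}\psi_2)&=\mathrm{Res}(\psi_1)\cup\mathrm{Res}(\psi_2),\\
\mathrm{Res}(\psi_1\circ\psi_2)&=\{\theta_1\circ\theta_2\mid\theta_k\in\mathrm{Res}(\psi_k)\} &&\text{for }\circ\in\{\wedge,\vee\},\\
\mathrm{Res}(M\psi)&=\{M\theta\mid\theta\in\mathrm{Res}(\psi)\} &&\text{for }M\in\{\Diamond,\Box\}.
\end{aligned}$$

Resolutions are classical, and they are modality-free if $\varphi$ is. A classical formula is its own only resolution.

**Lemma 1.**

(a) *For every $\varphi$, we have $1\le|\mathrm{Res}(\varphi)|\le t(\varphi)$.*

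(b) *Some resolution of $\delta$ is true throughout a set $P$ of points iff no two points of $P$ clash on $\delta$.*

*Proof.* Part (a) follows by induction. There are $2^{2^n}$ functions $g$, the bounds multiply for $\wedge$ and $\vee$, and for ⩔ we have $t(\psi_1)+t(\psi_2)\le2\,t(\psi_1)t(\psi_2)$.

For (b), $\delta_g$ is true at a point iff $g$ maps the truth values of $\chi_1,\dots,\chi_n$ there to the truth value of $\chi$. A single $g$ can do this throughout $P$ exactly when there is no clash. ∎

### 3.2 The Hilbert-style calculi

Fix calculi $\mathbf H_{\mathrm{PL}}$ and $\mathbf H_{\mathrm{ML}}$ that operate on classical formulas and derive exactly the classically valid formulas of PL and ML, respectively. A *context* $C$ is built like an $\mathcal L$-formula, except that a placeholder $*$ may occur as a subformula outside dependence atoms. We write $C[\psi]$ for the result of replacing $*$ by $\psi$.

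The calculus $\mathbf H_{\mathcal L}$ of [8] extends $\mathbf H_{\mathrm{PL}}$ if $\mathcal L$ is propositional, and $\mathbf H_{\mathrm{ML}}$ otherwise. It adds those instances of the following rules that lie in $\mathcal L$:

$$\frac{C[\psi_k]}{C[\psi_1\mathbin{⩔}\psi_2]}\quad(k=1,2),\qquad\qquad\frac{C[\delta_g]}{C[\delta]}.$$

**Lemma 2.** *If $\varphi\in\mathcal L$ has a classically valid resolution, then $\varphi$ is derivable in $\mathbf H_{\mathcal L}$.*

*Proof.* The classical calculus derives the resolution. It thus suffices to show that the added rules lead from $C[\theta]$ to $C[\psi]$, for all contexts $C$, all $\psi\in\mathcal L$, and all $\theta\in\mathrm{Res}(\psi)$. We use induction on $\psi$.

A literal needs no step, and a dependence atom needs one. For $\psi_1\mathbin{⩔}\psi_2$, pass from $C[\theta]$ to the appropriate $C[\psi_k]$ and apply the first rule. For $\circ\in\{\wedge,\vee\}$, pass from $C[\theta_1\circ\theta_2]$ to $C[\psi_1\circ\theta_2]$ and then to $C[\psi_1\circ\psi_2]$. For a modality $M$, apply the induction hypothesis in the context $C[M*]$. ∎

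**Lemma 3.** *Every formula derivable in $\mathbf H_{\mathcal L}$ is valid.*

*Proof.* An added rule either repeats its premise or has a nonclassical conclusion. Hence the classical lines of a derivation are theorems of the classical calculus, and they are valid by Proposition 1.

It remains to see that the added rules preserve validity. A team satisfying $\psi_k$ satisfies $\psi_1\mathbin{⩔}\psi_2$. A team satisfying $\delta_g$ satisfies $\delta$, by Proposition 1 and Lemma 1(b). These entailments persist in every context, because the clauses for $\wedge$, $\vee$, ⩔, $\Diamond$, and $\Box$ use satisfaction of subformulas only positively. ∎

## 4 Labeled tableaus

### 4.1 The calculi and their termination

An *index* is a natural number, and a *label* is a finite set of indices. An *entry* is either a labeled formula $\alpha:\psi$ or an accessibility formula $i\mathsf Rj$. Table 1 lists the rules of [8]. An instance of a rule offers finitely many *alternatives*, each a finite set of entries.

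| Rule | Premises | Alternatives |
|---|---|---|
| (Prop), (¬Prop) | $\alpha:\ell$, with $\ell$ a literal | one for each $i\in\alpha$, namely $\{i\}:\ell$ |
| (∧) | $\alpha:\psi_1\wedge\psi_2$ | two, namely $\alpha:\psi_1$ and $\alpha:\psi_2$ |
| (∨) | $\alpha:\psi_1\vee\psi_2$, with any chosen $\beta\subseteq\alpha$ | two, namely $\beta:\psi_1$ and $\alpha\setminus\beta:\psi_2$ |
| (⩔) | $\alpha:\psi_1\mathbin{⩔}\psi_2$ | one, containing both $\alpha:\psi_1$ and $\alpha:\psi_2$ |
| (Split) | $\alpha:\delta$ | one for each two-element $\beta\subseteq\alpha$, namely $\beta:\delta$ |
| (dep) | $\{i,j\}:\delta$, with $i\ne j$ | one for each $\vec a\in\{\top,\bot\}^n$, containing $\{i\}:\chi_k^{a_k}$ and $\{j\}:\chi_k^{a_k}$ for all $k$, and also $\{i,j\}:\chi$ and $\{i,j\}:\chi^\bot$ |
| (◇) | $\{i_1,\dots,i_m\}:\Diamond\psi$ and $i_1\mathsf Rj_1,\dots,i_m\mathsf Rj_m$ | one, namely $\{j_1,\dots,j_m\}:\psi$ |
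| (□) | $\alpha:\Box\psi$ | one for each $(i_1,\dots,i_t)\in\alpha^t$, containing $i_1\mathsf Rj_1,\dots,i_t\mathsf Rj_t$ and $\{j_1,\dots,j_t\}:\psi$ |

**Table 1.** The tableau rules. In (□), $t=t(\psi)$, and $j_1,\dots,j_t$ are distinct indices new to the branch.

The calculus $\mathbf T_{\mathcal L}$ consists of these rules restricted to $\mathcal L$-formulas. No rule leads out of $\mathcal L$.

A *tableau for $\varphi$* is a tree grown from the root $\{1,\dots,t(\varphi)\}:\varphi$. A step takes a branch and a rule instance whose premises lie on it, and appends one child for each alternative. Entries are not repeated on a branch. As usual, a step counts as having no effect, and is not made, if it offers no alternative or if one of its alternatives is already on the branch. The rule (□) is applied at most once to each labeled formula on a branch. A branch or tableau is *saturated* if it admits no further step.

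A branch is *closed* if it contains one of the following:

1. both $\{i\}:p$ and $\{i\}:\neg p$;
2. an entry $\emptyset:\psi$;
3. an entry $\{i\}:\delta$.

Otherwise it is *open*. A tableau is closed if all its branches are, and $\varphi$ is *provable in $\mathbf T_{\mathcal L}$* if it has a closed tableau.

*Remark.* The arXiv text of [8] prints condition 1 with an arbitrary label. Taken literally, this would close the tableau with root $\{1,2\}:p\mathbin{⩔}\neg p$ in one step, although the formula is not valid. We therefore use singletons. Table 1 also corrects a misprinted subscript in the modal version of (dep).

**Theorem 1 (Termination).** *Every tableau for a formula $\varphi\in\mathcal L$ is finite. Consequently, $\varphi$ has a saturated tableau.*

*Proof.* Fix a branch $\mathcal B$. Give the root indices depth $0$. Every other index $j$ is introduced by (□), together with the only entry of the form $i\mathsf Rj$ on $\mathcal B$. Give $j$ the depth of $i$ plus one. Let $I_d$ be the set of indices of depth $d$.

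For each $\alpha:\psi$ on $\mathcal B$ there is a $d$ such that

$$\alpha\subseteq I_d\quad\text{and}\quad d+\mathrm{md}(\psi)\le\mathrm{md}(\varphi).$$

This holds at the root. The rules (◇) and (□) pass from $I_d$ to $I_{d+1}$ and lower the modal depth by one. The other rules pass to subsets of the label and do not raise the modal depth. Since every index occurs in a label, $I_d$ is empty for $d>\mathrm{md}(\varphi)$.

Only finitely many formulas occur on $\mathcal B$, since each has length at most $|\varphi|$ and uses only proposition symbols of $\varphi$. So if $I_d$ is finite, then (□) is applied only finitely often with a label included in $I_d$, and $I_{d+1}$ is finite. As $I_0$ is finite, $\mathcal B$ has finitely many indices, and hence finitely many entries. Each step adds an entry, so $\mathcal B$ is finite. The tableau is finitely branching, so it is finite by König's lemma.

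Finally, make steps for as long as possible. An infinite run would build an infinite tableau, so the process ends in a saturated one. ∎

### 4.2 From open branches to countermodels

**Lemma 4.** *If a tableau for $\varphi$ has an open saturated branch $\mathcal B$, then $\varphi$ is not valid.*

*Proof.* Consider the model whose worlds are the indices of $\mathcal B$, in which $iRj$ iff $i\mathsf Rj$ is on $\mathcal B$, and $i\in V(p)$ iff $\{i\}:\neg p$ is on $\mathcal B$. We prove by induction on $|\psi|$:

$$\text{if }\alpha:\psi\text{ is on }\mathcal B,\text{ then no team }T\supseteq\alpha\text{ satisfies }\psi.$$

Applied to the root, this proves the lemma.

Suppose instead that $\alpha\subseteq T$ and $T\models\psi$. By openness, $\alpha\neq\emptyset$. In each case below, saturation supplies entries that give a contradiction.

- *$\psi$ is a literal.* Some $\{i\}:\psi$ with $i\in\alpha$ is on $\mathcal B$. If $\psi=\neg p$, then $i\in V(p)$. If $\psi=p$, then $i\notin V(p)$ by openness. Either way, $\psi$ is false at $i\in T$.
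- *$\psi$ is $\psi_1\wedge\psi_2$ or $\psi_1\mathbin{⩔}\psi_2$.* For some $k$, the entry $\alpha:\psi_k$ is on $\mathcal B$ and $T\models\psi_k$. This contradicts the induction hypothesis.
- *$\psi=\psi_1\vee\psi_2$.* Write $T=T_1\cup T_2$ with $T_k\models\psi_k$, and put $\beta=\alpha\cap T_1$. One of $\beta:\psi_1$ and $\alpha\setminus\beta:\psi_2$ is on $\mathcal B$. But $\beta\subseteq T_1$ and $\alpha\setminus\beta\subseteq T_2$.
- *$\psi=\Diamond\psi_1$.* Let $S\models\psi_1$ witness $T\models\psi$, and choose a successor $j_i\in S$ of each $i\in\alpha$. Then $\{j_i\mid i\in\alpha\}:\psi_1$ is on $\mathcal B$. But its label is included in $S$.
- *$\psi=\Box\psi_1$.* Some $\beta:\psi_1$ with $\beta\subseteq R[\alpha]\subseteq R[T]$ is on $\mathcal B$. But $R[T]\models\psi_1$.
- *$\psi=\delta$.* By openness, $|\alpha|\ge2$. By (Split) and (dep), $\mathcal B$ contains an alternative of (dep) for some $i,j\in\alpha$ and some $\vec a$. By the induction hypothesis and Proposition 1, each $\chi_k^{a_k}$ is false at both $i$ and $j$, while each of $\chi$ and $\chi^\bot$ is false at one of them. Thus $i,j\in T$ clash on $\delta$. ∎

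### 4.3 From closed tableaus to valid resolutions

In [8], the entry $\alpha:\psi$ says that a team falsifies $\psi$. We now read it as a statement about resolutions and ordinary Kripke semantics.

**Definition 2.** Let $f$ map indices to points, not necessarily of the same model. A classical formula *holds on* $\alpha$ if it is true at $f(i)$ for every $i\in\alpha$. The map $f$ *realizes* $\alpha:\psi$ if no resolution of $\psi$ holds on $\alpha$. It *realizes* $i\mathsf Rj$ if $f(j)$ is a successor of $f(i)$.

**Lemma 5.** *If $\varphi$ has a closed tableau, then some resolution of $\varphi$ is classically valid.*

*Proof.* Suppose that no resolution is classically valid, and take any tableau for $\varphi$. We find an open branch.

By Lemma 1(a), we can list $\mathrm{Res}(\varphi)$ as $\theta_1,\dots,\theta_{t(\varphi)}$, allowing repetitions. Let $f(k)$ be a point where $\theta_k$ is false. Then $f$ realizes the root.

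Now assume that $f$ is defined on the indices, and realizes the entries, of the path to a node where a rule is applied. We show that $f$, extended to any new indices, realizes one of the alternatives.

- **(Prop), (¬Prop).** The literal $\ell$ is false at $f(i)$ for some $i\in\alpha$, so $\{i\}:\ell$ is realized.
- **(∧), (∨).** If neither alternative were realized, some $\theta_1\in\mathrm{Res}(\psi_1)$ and $\theta_2\in\mathrm{Res}(\psi_2)$ would hold on the respective labels. Then $\theta_1\wedge\theta_2$, respectively $\theta_1\vee\theta_2$, would hold on $\alpha$.
- **(⩔).** Both new entries are realized, since every resolution of $\psi_1$ or $\psi_2$ is a resolution of $\psi_1\mathbin{⩔}\psi_2$.
- **(Split).** By Lemma 1(b), $f(i)$ and $f(j)$ clash on $\delta$ for some $i,j\in\alpha$. Then $i\ne j$, and $\{i,j\}:\delta$ is realized.
- **(dep).** By Lemma 1(b), $f(i)$ and $f(j)$ clash on $\delta$. They agree on each $\chi_k$, so choose $a_k$ with $\chi_k^{a_k}$ false at both. Neither $\chi$ nor $\chi^\bot$ holds on $\{i,j\}$. Hence the alternative for $\vec a$ is realized.
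- **(◇).** If some $\theta\in\mathrm{Res}(\psi)$ held on $\{j_1,\dots,j_m\}$, then $\Diamond\theta$ would hold on $\{i_1,\dots,i_m\}$.
- **(□).** List $\mathrm{Res}(\psi)$ as $\theta_1,\dots,\theta_t$ with $t=t(\psi)$, allowing repetitions. Each $\Box\theta_k$ is false at $f(i_k)$ for some $i_k\in\alpha$. Let $f(j_k)$ be a successor of $f(i_k)$ where $\theta_k$ is false. This is possible because the $j_k$ are new and distinct. The alternative for $(i_1,\dots,i_t)$ is now realized.

Following realized alternatives from the root to a leaf, we obtain a branch all of whose entries are realized. It meets none of the closure conditions. No point falsifies both $p$ and $\neg p$. Every formula has a resolution, and that resolution holds on $\emptyset$. By Lemma 1(b), some resolution of $\delta$ holds on any given singleton. ∎

### 4.4 Soundness and completeness

**Theorem 2.** *Let $\mathcal L$ be one of* PL, PL(⩔), PD, ML, ML(⩔), MDL, *and* EMDL, *with the calculi $\mathbf H_{\mathcal L}$ and $\mathbf T_{\mathcal L}$ of Sections 3.2 and 4.1. For $\varphi\in\mathcal L$, the following are equivalent.*

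1. *$\varphi$ is valid.*
2. *$\varphi$ is provable in $\mathbf T_{\mathcal L}$.*
3. *Some resolution of $\varphi$ is classically valid.*
4. *$\varphi$ is derivable in $\mathbf H_{\mathcal L}$.*

*In particular, both calculi are sound and complete.*

*Proof.* By Theorem 1, $\varphi$ has a saturated tableau. If $\varphi$ is valid, this tableau is closed by Lemma 4. Thus (1) implies (2). Lemma 5 leads from (2) to (3), Lemma 2 from (3) to (4), and Lemma 3 from (4) to (1). ∎

## 5 Conclusion

Theorems 1 and 2 give all the soundness, completeness, and termination results of [8], for the same rules and the same label sizes.

Two facts on which the original proof was built now follow from the argument. The disjunction property for PL(⩔) and ML(⩔) follows from the equivalence of (1) and (3), since $\mathrm{Res}(\psi_1\mathbin{⩔}\psi_2)=\mathrm{Res}(\psi_1)\cup\mathrm{Res}(\psi_2)$. Also, a saturated tableau for an invalid $\varphi\in\mathcal L$ has an open branch. The proof of Lemma 4 then gives a finite model in which a team of $2^{\mathrm{Rank}(\varphi)}$ worlds falsifies $\varphi$, which recovers the small-team criterion for validity [8, Corollary 1].
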